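\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Randomized quickest detection in multidetector networks with white noise: the optimal delay up to a vanishing term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ detectors watching for a source that is switched on at an unknown time and an unknown location. One detector is polled at a time and its output is corrupted by white Gaussian noise. Each location is heard, with a known common strength, by a known set of detectors, and these sets may overlap arbitrarily. Time is measured in units of the reciprocal information rate.

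We prove that the least worst-case (Lorden) delay, among schemes whose mean time to false alarm is at least $\gamma$, is
\[\log\gamma+\tau+\log\tau-2+o(1)\]
as $\gamma\to\infty$, where $\tau>1$ is the fractional covering number of the network. No other feature of the geometry contributes to the constant term. The lower bound extends to signals with arbitrary attenuation. For many randomly placed detectors of fixed range on a torus, a randomized scheme that ignores their positions comes within an arbitrarily small additive constant of the optimum for large $\gamma$.

\vspace{0.1in}\noindent\textbf{Key words:} detection capacity, multidetector network, quickest change detection, controlled sensing, fractional covering number.
\end{abstract}

\section{Introduction}
\subsection*{Model Description}
A network consists of detectors $1,\ldots,n$, a finite set $\Y$ of possible source locations, and known gains $g(i,y)\in[0,1]$. The gain $g(i,y)$ is the relative amplitude with which detector $i$ receives a source at $y$. We call the network \emph{on-off} if every gain is $0$ or $1$, and we then say that $i$ \emph{hears} $y$ if $g(i,y)=1$.

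The source is switched on at an unknown time $\nu\geq0$ and an unknown location $y\in\Y$. At time $t$ we poll one detector $\Pi_t$ and observe
\begin{equation}\label{model}
dX_t=2g(\Pi_t,y)\ind(t>\nu)\,dt+\sqrt2\,dB_t,
\end{equation}
where $B$ is a standard Brownian motion. The constants in (\ref{model}) only fix the unit of time. For a signal of amplitude $\theta$ in standard white noise, all times below are in units of $2/\theta^2$.

We measure the coverage of the network by
\begin{equation}\label{tau}
p=\frac1\tau=\max_{w}\min_{y}\sum_i w_i\,g(i,y)=\min_{\mu}\max_i\sum_y\mu_y\,g(i,y).
\end{equation}
Here $w$ and $\mu$ range over probability vectors on the detectors and on the locations, and the last equality is the minimax theorem. For an on-off network, $\tau$ is the \emph{fractional covering number}: the least total weight that can be put on the detectors so that every location is heard by weight at least one. Throughout we assume $0<p<1$ and write $q=1-p$.

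\subsubsection*{Randomness in configuration}
The main example is the following \emph{random network}. Detectors are placed independently and uniformly in the unit square, whose opposite sides are identified. The source may be anywhere on this torus and is heard by the detectors within a fixed distance $\varrho\in(0,\frac12)$. Locations heard by the same detectors are identified, so that $\Y$ is finite. A given detector hears a given location with probability $p_{av}=\pi\varrho^2$.

\subsubsection*{Randomness in Detection Schemes}
Write $\Pp_\infty$ for the law when the source never appears. A \emph{detection scheme} consists of a filtration $(\F_t)$, a progressively measurable polling process $\Pi$, and a stopping time $T$ at which the alarm is raised. We require that under $\Pp_\infty$ the filtration satisfies the usual conditions and $X/\sqrt2$ is an $(\F_t)$-Brownian motion. Thus $\F_t$ may contain, besides the data, any random choices made up to time $t$. Put
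\begin{equation}\label{lr}
\Lambda_t(y)=\exp\left(\int_0^t g(\Pi_u,y)\,dX_u-\int_0^t g(\Pi_u,y)^2\,du\right).
\end{equation}
The law $\Pp_{\nu,y}$ corresponding to (\ref{model}) is defined on each $\F_t$ by the density $\Lambda_t(y)/\Lambda_{t\wedge\nu}(y)$. The \emph{delay} of the scheme, in the sense of Lorden (1971), is
\begin{equation}\label{delay}
\max_{y}\ \sup_{\nu\geq0}\ \esssup\ \E_{\nu,y}\left[(T-\nu)^+\mid\F_\nu\right].
\end{equation}

We use the following scheme, which we call \emph{random scanning}. Its parameters are $p$, a probability vector $w$, a threshold $b>0$ and a step $0<\delta<b/2$. It maintains a score $x$ and a floor $z$, initially $(x,z)=(2\delta,\delta)$, and proceeds in spells.
\begin{enumerate}
\item At the start of a spell, draw a detector from $w$ using fresh randomness. Poll it throughout the spell.
\item During the spell, let $dx=dX_t-dt$, and raise $z$ as little as is needed to keep $z\geq x/2$. If $x$ reaches $b$, raise the alarm.
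\item If $x$ falls to $z$, end the spell. Replace $z$ by $\max(z-p\delta,\delta)$, then set $x=z+\delta$ and start a new spell.
\end{enumerate}
Raising the floor prevents a long run of noise from tying the scheme to one detector while the source appears elsewhere.

\subsection*{Detection Capacity}
\begin{Definition}
The detection capacity $T_{cap}(\gamma)$ of a network is the infimum of the delay (\ref{delay}) over all detection schemes with $\E_\infty T\geq\gamma$.
\end{Definition}

The error term in our main result is
\begin{equation}\label{eps}
\epsilon(\gamma,\tau)=4(1+\log\tau)\exp\left(-\frac{\log\gamma}{32\,(\log\tau+\sqrt{\log\gamma})}\right).
\end{equation}
It tends to zero as $\gamma\to\infty$, uniformly in the range $\log\tau\leq\log\gamma/(\log\log\gamma)^2$.

\begin{Theorem}\label{main}
There is an absolute constant $\gamma_0$ such that the following holds for every $\gamma\geq\gamma_0$ and every network with $1<\tau\leq\gamma^{1/10}$.

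$(a)$ For arbitrary gains in $[0,1]$,
\[T_{cap}(\gamma)\geq\log\gamma+\tau+\log\tau-2-\epsilon(\gamma,\tau).\]

$(b)$ If the network is on-off, then also
\[T_{cap}(\gamma)\leq\log\gamma+\tau+\log\tau-2+\epsilon(\gamma,\tau),\]
and this bound is achieved by random scanning with $w$ a maximizer in (\ref{tau}).
\end{Theorem}

Nothing in the theorem depends on $n$ or on the size of $\Y$. Consider three networks: $n$ detectors of which any $k$ may hear the source; $n$ detectors on a cycle of which $k$ consecutive ones hear it; and, when $k$ divides $n$, a network of $n/k$ disjoint cells. All have $\tau=n/k$, so their capacities agree up to $o(1)$. Overlapping ranges allow a scheme to home in on the source, but this does not improve even the constant term.

If the location is known, the CUSUM rule is optimal (Beibel (1996), Shiryaev (1996)) and its delay is $\log\gamma-1+o(1)$. In an on-off network, the price of not knowing the location is therefore $\tau-1+\log\tau+o(1)$. The same price applies if the positions of randomly placed detectors are unknown too.

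\begin{Corollary}\label{cor}
Consider the random network with range $\varrho$, and let
\[\kappa=\frac1{p_{av}}+\log\frac1{p_{av}}-2.\]
For each $\zeta>0$ there is a $\gamma_1=\gamma_1(\varrho,\zeta)$ such that, almost surely, the following holds for all large $n$ and all $\gamma\geq\gamma_1$.

$(i)$ Every scheme with $\E_\infty T\geq\gamma$, even one that knows all the detector positions, has delay at least $\log\gamma+\kappa-\zeta$.

$(ii)$ Random scanning with uniform $w$, and with $p,b,\delta$ depending only on $(\varrho,\gamma,\zeta)$, has $\E_\infty T\geq\gamma$ and delay at most $\log\gamma+\kappa+\zeta$.
\end{Corollary}

Our starting point is Ganesan (2017), who introduced the detection capacity and showed that it equals $1/p_{av}$ for binary decisions. In that model there are no false alarms, the source is present from the start, and schemes are required to ignore the configuration. Corollary~\ref{cor} drops these three assumptions in the white noise model, and shows that ignoring the configuration costs asymptotically nothing.

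Detecting a randomly appearing target by scanning goes back to Shiryaev (1964). Under Lorden's criterion, Veeravalli, Fellouris and Moustakides (2024) identified the optimal delay up to a factor $1+o(1)$ for general controlled sensing. Xu, Mei and Moustakides (2021) came within an additive constant when exactly one of a fixed number of streams changes. These papers treat general distributions in discrete time; see Halme and Koivunen (2026) for a survey. Theorem~\ref{main} is restricted to white noise, and there it determines the additive constant for every on-off geometry. For testing with a fixed budget, Castro (2014) found by an information bound, in which the game (\ref{tau}) appears, that the structure of a symmetric family of supports has little effect on the detectable signal strength. For the different problem of identifying a drifting channel, see Zigangirov (1966), Bayraktar and Kravitz (2014), and the preprints arXiv:2612.07553 and arXiv:2612.45534.

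The main work is the lower bound, which must cover schemes whose posterior on $\Y$ is arbitrary. We run an idealized copy of random scanning on the data produced by the given scheme, and compare each location with this copy through an explicit potential. The potential charges the location a price whenever it is polled, and (\ref{tau}) bounds the total charge. Pricing a resource constraint is the idea behind the relaxation of Whittle (1988). Bounding Lorden's delay by reflected likelihood ratios is due to Moustakides (1986); see also Ritov (1990). Abandoning a detector after a small drop in its score is the device of Lai, Poor, Xin and Georgiadis (2011) and Bayraktar and Kravitz (2014).

We do not determine $T_{cap}(\gamma)$ exactly for finite $\gamma$, and we do not claim that part $(a)$ is sharp when intermediate gains occur.

Section~\ref{prelim} analyses random scanning and develops the estimates for the lower bound. Section~\ref{proofs} contains the proofs of Theorem~\ref{main} and Corollary~\ref{cor}.

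\section{Preliminary estimates}\label{prelim}
We write $Y_t=X_t-t$ and
\[\phi(u)=u-1-\log u\geq0.\]
The \emph{drift} of a process is the coefficient of $dt$ in its semimartingale decomposition. Note that $d\langle X\rangle_t=2\,dt$.

\subsection*{Delay and false alarms of random scanning}
\begin{Lemma}\label{scan}
Let $0<p<1$, $\tau=1/p$ and $b>0$. Suppose the network is on-off and $\sum_iw_ig(i,y)\geq p$ for all $y$. If $\delta$ is sufficiently small in terms of $p$ and $b$, then random scanning has $\E_\infty T\geq p\,\phi(e^b)$ and delay at most $\phi(e^{-b})+\tau-1$.
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{scan}]
Up to the alarm, the state stays in the region
\[\mathcal R=\{(x,z):x/2\leq z\leq x\leq b,\ z\leq b/2\}.\]
Define
\begin{align*}
G_1&=\phi(e^{-x})+(\tau-1)(1-e^{-z})(1-e^{z-x}),\\
G_0&=\phi(e^{x-2z}),\\
G&=pe^x+q(e^z+e^{x-z})-x-1-q.
\end{align*}
Differentiation gives
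\begin{equation}\label{gen}
(\partial_x^2+\partial_x)G_1=(\partial_x^2-\partial_x)G_0=(\partial_x^2-\partial_x)G=1,
\end{equation}
and all three functions have zero $z$-derivative on the line $z=x/2$. On $\mathcal R$ we have $0\leq2z-x\leq x$, so
\begin{equation}\label{order}
0\leq G_0\leq G_1\leq G^*:=\phi(e^{-b})+(\tau-1)(1-e^{-b/2})^2.
\end{equation}
On the diagonal $x=z$ we have $G_0=G_1$ and
\[\nabla(pG_1+qG_0)=(1-e^{-z})(p,q),\qquad\nabla G=(e^z-1)(p,q).\]

At the end of a spell the state is on the diagonal. It either jumps by $(q\delta,-p\delta)$, which is orthogonal to both gradients, or it jumps between two points at distance $O(\delta)$ from the origin, where both gradients vanish. In both cases $pG_1+qG_0$ and $G$ change by at most $C\delta^2$, with $C=C(p,b)$.

Each jump increases $x$ by at least $q\delta$, and $0\leq x\leq b$. Hence the number $N(u,t)$ of jumps in $(u,t]$ satisfies
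\begin{equation}\label{count}
q\delta\,N(u,t)\leq b-(Y_t-Y_u),\qquad u\leq t\leq T.
\end{equation}
In particular the spells do not accumulate.

Fix $\nu$ and $y$, and work under $\Pp_{\nu,y}$, conditionally on $\F_\nu$, on the event $T>\nu$. Let $V_t$ be $G_1(x_t,z_t)$ if the current detector hears $y$, and $G_0(x_t,z_t)$ otherwise. The drift of $Y$ is $1$ in the first case and $-1$ in the second. By (\ref{gen}), $V$ has drift $1$ during every spell, and raising the floor does not change it.

The detector drawn for a new spell hears $y$ with conditional probability at least $p$. By (\ref{order}), the conditional mean of $V$ after the draw is at least the value of $pG_1+qG_0$ at the new state. So the conditional mean jump of $V$ is at least $-C\delta^2$. For $t\geq\nu$ put $A=\E_{\nu,y}[t\wedge T-\nu\mid\F_\nu]$. Using (\ref{order}) and (\ref{count}), we get
\[G^*\geq A-\frac{C\delta}{q}(b+A).\]
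Since $G^*<\phi(e^{-b})+\tau-1$, letting $t\to\infty$ gives the delay bound for small $\delta$.

For the other bound we may assume $\E_\infty T<\infty$. Under $\Pp_\infty$ the process $G(x_t,z_t)$ has drift $1$ during every spell, and the alarm occurs at the state $(b,b/2)$. Therefore
\[G(b,b/2)-G(2\delta,\delta)\leq\E_\infty T+\frac{C\delta}{q}(b+\E_\infty T).\]
Now $G(b,b/2)=p\phi(e^b)+2q\phi(e^{b/2})>p\phi(e^b)$ and $G(0,0)=0$. This gives the claim for small $\delta$.
\end{proof}

\subsection*{A potential for arbitrary schemes}
For the rest of this section the gains are arbitrary, and we work under $\Pp_\infty$. Fix a minimizer $\mu$ in (\ref{tau}) and discard the locations with $\mu_y=0$. For a function $v$ on $\Y$, write $\langle v\rangle_\mu=\sum_y\mu_yv(y)$. Given a scheme, put $f_t(y)=g(\Pi_t,y)$, so that
\begin{equation}\label{budget}
\langle f_t\rangle_\mu\leq p\quad\text{for all }t.
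\end{equation}

We first construct the idealized copy of random scanning. Let $\ell$ and $k$ be the continuous nondecreasing processes that solve
\[\ell_t=\sup_{u\leq t}\,(k_u-Y_u)^+,\qquad k_t=\frac12\sup_{u\leq t}\,\bigl(Y_u+(1+p)\ell_u\bigr)^+.\]
The composition of these two maps is a contraction in the uniform norm, with constant $(1+p)/2<1$. So there is a unique solution, and it is adapted; this is the construction of Harrison and Reiman (1981). From now on
\[x=Y+q\ell,\qquad z=k-p\ell,\qquad R=e^x,\qquad r=e^z,\qquad s=R/r.\]
Then $x/2\leq z\leq x$. The process $\ell$ increases only when $z=x$, and $k$ increases only when $z=x/2$. In particular,
\begin{equation}\label{rs}
1\leq s_t\leq r_t\leq\sup_{u\leq t}\sqrt{R_u}.
\end{equation}

Next we reflect the likelihood ratio of each location at the level $\sqrt R$:
\[\rho_t(y)=\Lambda_t(y)e^{j_t(y)},\qquad j_t(y)=\sup_{u\leq t}\left(\frac{x_u}2-\log\Lambda_u(y)\right)^+.\]
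Thus $\rho_0=1$ and $\rho_t(y)\geq\sqrt{R_t}\geq1$. Also $d\rho=\rho f\,dX+\rho\,dj$, and $j(y)$ increases only when $\rho(y)=\sqrt R$.

The potential is
\begin{align}
F(\rho,x,z)={}&\rho\,(2\log\rho-x+\tau-4)-\frac{\tau R}{\rho}-(\tau-1)(r+s)\,\xi\nonumber\\
&-q(\tau-1)(r-s)+pR+x,\label{F}
\end{align}
where $\xi=\log\rho-px-qz$. It is chosen so that
\begin{equation}\label{Frho}
\partial_\rho F=\phi\left(\frac R{\rho^2}\right)+(\tau-1)\left(1-\frac r\rho\right)\left(1-\frac s\rho\right),
\end{equation}
which equals $G_1$ at $\rho=R$ and $G_0$ at $\rho=r$. Put
\[L_t=\langle\rho_t\rangle_\mu,\qquad U_t=\langle F(\rho_t,x_t,z_t)\rangle_\mu.\]

\begin{Lemma}\label{pot}
For every scheme, $U_t-\int_0^t(L_u-1)\,du$ is a local supermartingale under $\Pp_\infty$, and $U_0=p-4$.
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{pot}]
The value of $U_0$ is read off from (\ref{F}). Fix $y$ and apply It\^o's formula to $F(\rho_t(y),x_t,z_t)$. We check the three reflection terms and then the drift.

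The coefficient of $dj$ is $\rho\,\partial_\rho F$, evaluated at $\rho=\sqrt R=\sqrt{rs}$. There the first term of (\ref{Frho}) vanishes, and the second is nonpositive because $s\leq\rho\leq r$.

The coefficient of $dk$ is $\partial_zF=-(\tau-1)(r-s)\xi$. It vanishes when $z=x/2$, since then $r=s$.

The coefficient of $d\ell$ is $q\,\partial_xF-p\,\partial_zF$, evaluated at $z=x$. There $s=1$, $R=r$ and $\xi=\log(\rho/r)$. Using $p(\tau-1)=q$ we find
\[\partial_xF=-\rho-\frac{\tau r}\rho-(\tau-1)\xi+r+\tau,\qquad-p\,\partial_zF=q(r-1)\xi.\]
Hence
\[q\,\partial_xF-p\,\partial_zF=-q\left[r\,\phi(\rho/r)+\tau\,\phi(r/\rho)\right]\leq0.\]

Apart from the reflection terms, $d\log\rho=f\,dX-f^2dt$, $dx=dX-dt$ and $dz=0$. So $\rho$, $R$, $r$ and $s$ have zero drift, $x$ has drift $-1$, and the remaining drifts are
\begin{align*}
\rho(2\log\rho-x):&\qquad\rho-2f(1-f)\rho,\\
R/\rho:&\qquad-2f(1-f)R/\rho,\\
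(r+s)\xi:&\qquad(r+s)(p-f^2)+2s(f-p).
\end{align*}
The last of these equals $(r+s)f(1-f)-(r-s)(f-p)$. Thus the drift of $F$ is
\[\rho-1+(\tau-1)(r-s)(f-p)-f(1-f)\left[2\rho-\frac{2\tau R}\rho+(\tau-1)(r+s)\right].\]
Since $\rho\geq\sqrt R$ and $r+s\geq2\sqrt R$, the square bracket is nonnegative. The price $(\tau-1)(r-s)$ is nonnegative and does not depend on $y$. Averaging over $\mu$ and using (\ref{budget}), we see that the drift of $U$ is at most $L-1$.
\end{proof}

\subsection*{Residual times}
Suppose the scheme has delay at most $D<\infty$. Define
\[a_t=\E_\infty[(T-t)^+\mid\F_t],\qquad e_t(y)=\E_\infty\left[\int_t^\infty\frac{\Lambda_u(y)}{\Lambda_t(y)}\ind(u<T)\,du\Bigm|\F_t\right].\]
By the Bayes formula, $e_t(y)=\E_{t,y}[(T-t)^+\mid\F_t]$. So $e_t(y)\leq D$.

Since $f\leq1$, the conditional second moment of $\Lambda_{t+u}(y)/\Lambda_t(y)$ given $\F_t$ is at most $e^{2u}$. Markov's inequality gives $\Pp_{t,y}(T\leq t+2D\mid\F_t)\geq\frac12$, and Cauchy--Schwarz then gives $\Pp_\infty(T\leq t+2D\mid\F_t)\geq e^{-4D}/4$. Consequently
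\[\Gamma:=\sup_t\ \esssup\ a_t<\infty.\]
The processes
\begin{equation}\label{marts}
a_t+t\wedge T\qquad\text{and}\qquad\Lambda_t(y)e_t(y)+\int_0^{t\wedge T}\Lambda_u(y)\,du
\end{equation}
are uniformly integrable martingales. We take right-continuous versions. The formulas for $a$ and $e$, and the bounds $a\leq\Gamma$ and $e\leq D$, then hold at all finite stopping times.

The next lemma bounds what a scheme can achieve after a stopping time. The term $2\log\tau$ in it reflects the time needed for the posterior to concentrate on the range of one detector. Put
\[\lambda=\log\tau+\sqrt{\log\gamma},\qquad\eta=(2+4\log\tau)\,e^{-(\log\gamma)/(32\lambda)}.\]

\begin{Lemma}\label{res}
Let $\gamma$ exceed a sufficiently large absolute constant and let $\tau\leq\gamma^{1/10}$. Suppose that $D\geq1$, $\Gamma\geq\gamma$, $a\leq\Gamma$ and $e\leq D$. Let $\sigma\leq T$ be a stopping time with $L_\sigma\leq\sqrt\Gamma$, and write
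\[L=L_\sigma,\quad H=\langle\rho_\sigma\log\rho_\sigma\rangle_\mu,\quad m=\langle\rho_\sigma e_\sigma\rangle_\mu,\quad c=1+\log\Gamma,\quad W=2D\lceil\log_2\Gamma\rceil.\]
Then
\begin{equation}\label{resb}
a_\sigma-m\leq\Gamma+W+2+2H-L\log L-(c+2\log\tau-\eta)L.
\end{equation}
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{res}]
All expectations are conditional on $\F_\sigma$. Let $\beta=\Pp_\infty(T-\sigma\leq W)$. Since $a_{\sigma+W}\leq\Gamma\ind(T>\sigma+W)$,
\begin{equation}\label{ab}
a_\sigma\leq W+\Gamma(1-\beta).
\end{equation}
By Jensen's inequality, $2H-L\log L\geq L\log L\geq0$. If $\beta>\Gamma^{-1/4}$, then (\ref{resb}) follows from (\ref{ab}), because $(c+2\log\tau)\sqrt\Gamma\leq\Gamma^{3/4}$. We therefore assume $\beta\leq\Gamma^{-1/4}$.

We continue from time $\sigma$ without reflection. Put $\hat\rho_t=\rho_\sigma\Lambda_{\sigma+t}/\Lambda_\sigma$ and
\[\hat L_t=\langle\hat\rho_t\rangle_\mu,\qquad\hat H_t=\langle\hat\rho_t\log\hat\rho_t\rangle_\mu,\qquad\pi_t=\frac{\langle\hat\rho_tf_{\sigma+t}\rangle_\mu}{\hat L_t}\in[0,1].\]
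Let $\Q$ be the law with density $\hat L_t/L$ on $\F_{\sigma+t}$, and let $S=(T-\sigma)\wedge W$. The drift of $\hat L\log\hat L$ is $\pi^2\hat L$, and the drift of $\hat H$ is $\langle\hat\rho f^2\rangle_\mu\leq\pi\hat L$. The local martingale parts are true martingales, as $f$ is bounded. Define
\[\omega(t)=\E_\Q\int_0^{t\wedge S}(1-\pi_u^2)\,du.\]
Then
\[m\geq\E_\infty\int_0^S\hat L_u\,du=\E_\infty[\hat L_S\log\hat L_S]-L\log L+L\,\omega(W).\]

Applying Markov's inequality on successive intervals of length $2D$ gives $\Q(T-\sigma>W)\leq1/\Gamma$. We use $u\log u\geq cu-\Gamma$ on the event $T-\sigma\leq W$, and $u\log u\geq-1$ on its complement. Since $cL\leq\Gamma$, this yields
\[\E_\infty[\hat L_S\log\hat L_S]\geq cL-\Gamma\beta-2.\]
Together with (\ref{ab}), we obtain
\[a_\sigma-m\leq\Gamma+W+2-cL+L\log L-L\,\omega(W).\]
Let $h_t=\hat H_t/\hat L_t-\log\hat L_t\geq0$. This is the relative entropy of the posterior $\mu\hat\rho_t/\hat L_t$ with respect to $\mu$, and $h_0=H/L-\log L$. It remains to prove that
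\begin{equation}\label{waste}
\omega(W)\geq2(\log\tau-h_0)-\eta.
\end{equation}

The two drifts computed above give
\begin{equation}\label{ent}
\E_\Q\,h_{t\wedge S}-h_0\leq\E_\Q\int_0^{t\wedge S}\pi_u(1-\pi_u)\,du\leq\frac{\omega(t)}2.
\end{equation}
By (\ref{budget}) and convexity, $\langle e^{\lambda f}\rangle_\mu\leq1+pe^\lambda$. The variational formula for relative entropy then gives $h_t\geq\lambda\pi_t-\log(1+pe^\lambda)$. Hence
\begin{equation}\label{dv}
\log\tau-h_t\leq\lambda(1-\pi_t)+\tau e^{-\lambda}\leq\lambda(1-\pi_t^2)+\tau e^{-\lambda}.
\end{equation}
Let $t_1=(\log\gamma)/16<W$. For $t\leq t_1$, Cauchy--Schwarz gives
\[\Q(S\leq t)\leq(\beta e^{2t})^{1/2}\leq\gamma^{-1/16}.\]

Put $\psi(t)=2(\log\tau-h_0)-\omega(t)$. By (\ref{ent}), $\psi(t)\leq2\,\E_\Q[\log\tau-h_{t\wedge S}]$. We use (\ref{dv}) on $\{t<S\}$ and $h\geq0$ on $\{S\leq t\}$. For almost every $t\leq t_1$ this gives
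\[\psi(t)\leq-2\lambda\psi'(t)+\eta_0,\qquad\eta_0=2\tau e^{-\lambda}+2\gamma^{-1/16}\log\tau.\]
The function $\psi$ is Lipschitz and nonincreasing, with $\psi(0)\leq2\log\tau$. Integrating the differential inequality,
\[\psi(W)\leq\psi(t_1)\leq\eta_0+2e^{-t_1/(2\lambda)}\log\tau.\]
Both $\tau e^{-\lambda}=e^{-\sqrt{\log\gamma}}$ and $\gamma^{-1/16}$ are at most $e^{-t_1/(2\lambda)}=e^{-(\log\gamma)/(32\lambda)}$. So $\psi(W)\leq\eta$, which is (\ref{waste}).
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{proofs}
We begin with part $(b)$. Choose $b$ so that $\phi(e^b)=\tau\gamma$. Then $e^b=\tau\gamma+1+b$, so $b\leq\log(\tau\gamma)+(1+b)/(\tau\gamma)$. By Lemma~\ref{scan}, random scanning with a small step has $\E_\infty T\geq\gamma$ and delay at most
\begin{equation}\label{upper}
b+e^{-b}+\tau-2\leq\log\gamma+\tau+\log\tau-2+\frac{2+b}{\tau\gamma}.
\end{equation}
The last term is $O(\gamma^{-1}\log\gamma)$ uniformly in $\tau$, while $\epsilon(\gamma,\tau)\geq4\gamma^{-1/32}$. This proves $(b)$.

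We turn to part $(a)$. Let
\[D=\log\gamma+\tau+\log\tau-2-\eta-\gamma^{-1/25}.\]
For large $\gamma$ we have $D\geq1$ and $\eta+\gamma^{-1/25}\leq\epsilon(\gamma,\tau)$. So it suffices to derive a contradiction from a scheme with $\E_\infty T\geq\gamma$ and delay at most $D$.

For such a scheme $\gamma\leq\Gamma<\infty$. Choose $t_0$ such that the event $\{a_{t_0}>\Gamma-1\}$ has positive probability. On this event $T>t_0$. Condition on it and move the origin of time to $t_0$, with $\F_{t_0}$ as the initial $\sigma$-field. This produces a scheme for which
\[a_0>\Gamma-1,\qquad a_t\leq\Gamma,\qquad e_t(y)\leq D.\]
We construct $x$, $z$, $\rho$ and $U$ for the new scheme, and set
\[\Theta_t=a_t+\langle\rho_t\,(D-e_t)\rangle_\mu-U_t.\]
Since $\rho=\Lambda e^j$, the second martingale in (\ref{marts}) shows that up to time $T$
\[d\bigl(\rho\,(D-e)\bigr)=\rho\,dt+\rho\,(D-e)\,dj+d(\text{local martingale}).\]
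The $dj$ term is nonnegative, and $a$ has drift $-1$. By Lemma~\ref{pot}, $\Theta$ is a local submartingale up to time $T$. Moreover $\Theta_0\geq a_0-U_0>\Gamma$.

Let $K=\sqrt\Gamma$ and
\[\sigma=T\wedge\inf\{t:\max(L_t,R_t)\geq K\}.\]
This time is finite almost surely. On $[0,\sigma]$ we have $1\leq\rho(y)\leq K/\mu_y$ and $1\leq R\leq K$, so $\Theta$ is bounded there. Optional stopping gives
\begin{equation}\label{opt}
\E_\infty\Theta_\sigma>\Gamma.
\end{equation}
We show that, on the contrary, $\Theta_\sigma<\Gamma$ almost surely. In what follows all quantities are evaluated at time $\sigma$, with the notation of Lemma~\ref{res}, and all implied constants are absolute.

By (\ref{rs}), $s\leq r\leq\sqrt K$. Also $R/\rho\leq\sqrt K$, $\xi\leq\log\rho$ and $0\leq\langle\log\rho\rangle_\mu\leq\log K$. Inserting these bounds and $x\geq0$ into (\ref{F}), we get
\begin{equation}\label{Ulow}
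U_\sigma\geq2H-L\log R+(\tau-4)L+pR-\mathcal E,
\end{equation}
where $\mathcal E=2\tau\sqrt K(1+\log K)$. Since $\tau\leq\Gamma^{1/10}$ and $D=O(\Gamma^{1/10})$,
\begin{equation}\label{err}
W+2+\mathcal E=O(\Gamma^{0.35}\log\Gamma).
\end{equation}

Suppose first that $\sigma=T$. Then $a_\sigma=0$ and $e_\sigma=0$. By (\ref{Ulow}) and $H\geq0$,
\[\Theta_\sigma=DL-U_\sigma\leq(D+\log K+3)K+\mathcal E=O(\Gamma^{0.6}),\]
which is less than $\Gamma$ for large $\gamma$.

Suppose next that $\sigma<T$, so that $\max(L,R)=K$. We have $\Theta_\sigma=(a_\sigma-m)+DL-U_\sigma$. When we insert (\ref{resb}) and (\ref{Ulow}), the terms $2H$ cancel. Using the identity
\[L\log(R/L)-pR=(\log\tau-1)L-L\,\phi(pR/L),\]
we obtain
\begin{equation}\label{final}
\Theta_\sigma\leq\Gamma+W+2+\mathcal E-\Delta L-L\,\phi(pR/L),
\end{equation}
where
\[\Delta=\log\Gamma+\tau+\log\tau-2-\eta-D\geq\gamma^{-1/25}\geq\Gamma^{-1/25}.\]
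If $L\geq pK/4$, then $\Delta L\geq\Gamma^{0.36}/4$. Otherwise $R=K$ and $pR/L>4$. As $\phi(u)\geq u/4$ for $u\geq4$, we then have $L\phi(pR/L)\geq pK/4\geq\Gamma^{0.36}/4$. In either case (\ref{err}) and (\ref{final}) give $\Theta_\sigma<\Gamma$, once $\gamma$ exceeds an absolute constant. This contradicts (\ref{opt}) and proves $(a)$.\qed

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $p_n=1/\tau_n$ be the value (\ref{tau}) for the first $n$ detectors. Taking $\mu$ to be the law of a uniform location shows that $p_n\leq p_{av}$. The discs of radius $\varrho$ in the torus form a Vapnik--Chervonenkis class. By the uniform law of large numbers, almost surely the fraction of detectors that hear $y$ tends to $p_{av}$, uniformly in $y$. Taking $w$ uniform, we conclude that $\tau_n\to1/p_{av}$.

For large $n$ we thus have $1/p_{av}\leq\tau_n\leq2/p_{av}$. On this range $\epsilon(\gamma,\tau)\to0$ uniformly as $\gamma\to\infty$, so Theorem~\ref{main}$(a)$ gives $(i)$.

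For $(ii)$, fix $0<p<p_{av}$ with $1/p+\log(1/p)-2<\kappa+\zeta/2$. For large $n$ the uniform vector $w$ satisfies the hypothesis of Lemma~\ref{scan} with this $p$. Choose $b$ with $p\phi(e^b)=\gamma$, and choose $\delta$ as in that lemma. Neither choice involves the configuration, and (\ref{upper}) with $\tau=1/p$ gives $(ii)$.
\end{proof}

\end{document}
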